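# Sharp local error bounds for asynchronous Newton-iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [14] M. Pott introduced asynchronous Newton-iterative methods for $F(x)=0$, in which an inner linear iteration runs on outdated values of $F$ and $F'$. He proved local convergence for inner iterations that contract in a weighted maximum norm. The convergence is linear if the inner delays are bounded and the values used in step $j$ date from step $j/2-O(1)$ or later.

We assume only a stable inner iteration and a Jacobian that is Hölder continuous with exponent $p$ at the root. The function values and Jacobians used at time $r$ may date from times $\sigma(r)$ and $\tau(r)$, where $\tau\le\sigma$ are arbitrary nondecreasing functions. We bound the local error by $e^{-E(r)}$, where
$$E(r)=\min\{E(r-1)+a,\ E(\sigma(r))+p\,E(\tau(r))\}$$
and $e^{-a}$ is the rate of the inner iteration. This exponent is exact up to a factor that tends to 1 as the initial error tends to 0, uniformly in $r$ and in the delays. It is attained for every member of a class of convex M-systems. In the worst case over all dimensions, it cannot be improved by any deterministic method that has the same delayed information and accesses the linear part by matrix-vector products.

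Under a monotonicity condition on the delays we obtain a series test that is necessary and sufficient for linear convergence. For example, if $p=1$, Pott's bound can be replaced by $j/2-j/(\log j)^\kappa$ if and only if $\kappa>1$.

**Key words:** Asynchronous iterations, Newton-iterative methods, unbounded delays, lower bounds.

**AMS subject classification.** 65H10, 65Y05, 65Y20.

## 1 Introduction

Asynchronous iterations were studied by Chazan and Miranker [8] for linear systems, and by Baudet [2] and El Tarazi [9] for nonlinear contractions. Pott [14] combined them with the Newton-iterative methods analysed by Sherman [15]. Some processors iterate on a linearization of $F(x)=0$, while others renew the function values and the Jacobian in it. We determine how the speed of convergence depends on the age of these data.

Throughout, $\|\cdot\|$ is the maximum norm or its operator norm. Weighted maximum norms reduce to it by a diagonal scaling.

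**Definition 1.1** For $j\in\mathbb N_0$ let sets $J_j\subset\{1,\dots,n\}$, indices $s_i(j)\in\{0,\dots,j\}$ and matrices $H_j$ be given. For a sequence of vectors $u(j)$ write $u_j^s:=(u_1(s_1(j)),\dots,u_n(s_n(j)))^T$. The *inner iteration with input* $w$ is
$$u_i(j+1)=\begin{cases}\big(H_ju_j^s+w(j)\big)_i, & i\in J_j,\\ u_i(j), & i\notin J_j.\end{cases}\tag{1}$$
It is *admissible* if, for every $i$, we have $s_i(j)\to\infty$ and $i\in J_j$ infinitely often. It is *regulated* with constants $s,t$ if, for all large $j$, we have $s_i(j)\ge j-s$ for all $i$ and $J_j\cup\dots\cup J_{j+t}=\{1,\dots,n\}$.

In a Newton-iterative method the $H_j$ are the iteration matrices of the splittings at the root $\xi$. The method is written out in Section 3. The convergence statements of [14, Theorems 3.2 and 3.3] can be summarized as follows.

**Theorem 1.2 (Pott)** *Let $F'(\xi)$ be nonsingular, and let $F'$, its approximations and the splittings satisfy Lipschitz conditions at $\xi$. Let $\|H_j\|\le\omega<1$. If the initial error and the discretization parameters are small, then:*

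(i) *The method converges if the inner iteration and the delays of $F$ are admissible.*

(ii) *If both are regulated, the indices of the data in the Jacobians and splittings tend to infinity, and the parameters tend to zero, then $\limsup\|x(j)-\xi\|^{1/j}\le\omega^{1/(s+t+1)}$.*

(iii) *The convergence is linear if the inner iteration is regulated, $F$ and the Jacobian are evaluated at data of index at least $j/2-O(1)$, and the parameter of the Jacobian approximation is of the order of the error in the argument of $F$.*

Local convergence of other asynchronous methods for nonlinear systems is proved in [1] and [6]. Rates under unbounded delays were found by Feyzmahdavian and Johansson [10] for maximum norm contractions, and by Wu et al. [16] for gradient methods. For delays proportional to $j$ those rates are polynomial. Bojańczyk [3] studied asynchronous Newton methods without inner iterations. Recent work on delayed or lazy Hessians [7], [18] and on lower bounds for Gauss-Newton methods [17] concerns global complexity. For the method considered here, we know of no weaker delay condition for linear convergence than (iii), and of no lower bound.

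We improve Theorem 1.2 in three ways.

1. Theorem 3.1 gives a local error bound for all nondecreasing delay bounds $\tau\le\sigma$, with explicit constants in which the dimension does not appear. It needs neither a maximum norm contraction nor a Lipschitz condition, and it contains (i)–(iii).
2. Theorems 3.2 and 3.4 show that the exponent in this bound is asymptotically exact for small initial errors. The first treats the method itself on fixed convex systems. The second treats all deterministic methods with the same information, in high dimension.
3. Corollary 3.5 replaces the delay condition in (iii) by a necessary and sufficient one.

The following notion takes the place of the hypothesis $\|H_j\|\le\omega$. To include unbounded inner delays, we measure time by a clock adapted to the inner iteration.

**Definition 1.3** A *clock* is an unbounded map $c:\mathbb N_0\to\mathbb N_0$ such that, for some constant $d$ and all $i,j$,
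$$c(0)=0,\qquad c(j+1)-c(j)\in\{0,1\},\qquad c(j+1)-c(s_i(j))\le d .$$
Let $0<\theta<1$. The inner iteration is *$\theta$-stable* for $c$ if there is an $M\ge1$ such that, for all $u(0)$, $w$ and $j$,
$$\|u(j)\|\le M\max\Big\{\theta^{c(j)}\|u(0)\|,\ \max_{q<j}\theta^{c(j)-c(q+1)}\|w(q)\|\Big\}.\tag{2}$$
A sequence $x(j)$ converges *linearly* to $\xi$ for $c$ if $\limsup\|x(j)-\xi\|^{1/c(j)}<1$.

**Lemma 1.4**

(i) *If (1) is admissible and $\|H_j\|\le\omega<1$, then there is a clock with $d=2$ for which (1) is $\theta$-stable for all $\theta\in(\omega,1)$, with $M=1/(\theta-\omega)$. If $J_j=\{1,\dots,n\}$ and $s_i(j)=j$ for all $i,j$, this clock is $c(j)=j$.*

(ii) *If in addition (1) is regulated, then it is $\theta$-stable for $c(j)=j$ and all $\theta\in(\omega^{1/(s+t+1)},1)$.*

(iii) *Let $j-s_i(j)\le\hat s$ for all $i,j$. Let $\mathcal H_j$ be the matrix that maps $(u(j),\dots,u(j-\hat s))$ to $(u(j+1),\dots,u(j+1-\hat s))$ when $w=0$. If $\|\mathcal H_{j-1}\cdots\mathcal H_q\|\le M_0\rho^{j-q}$ for all $q\le j$, then (1) is $\theta$-stable for $c(j)=j$ and all $\theta\in(\rho,1)$.*

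**Proof:** (i) We use the usual division into epochs, compare [2], [9]. Put $j_0=0$. Let $m_r$ be the least $m\ge j_r$ such that $s_i(j)\ge j_r$ for all $j\ge m$ and all $i$. Let $j_{r+1}$ be the least $j>m_r$ with $J_{m_r}\cup\dots\cup J_{j-1}=\{1,\dots,n\}$. Setting $c(j)=r$ for $j_r\le j<j_{r+1}$ gives a clock with $d=2$.

Fix $j$, replace $w(q)$ by $0$ for $q\ge j$, and put
$$W:=\max\Big\{\|u(0)\|,\ \max_{q<j}\theta^{-c(q+1)}\|w(q)\|\Big\}.$$
We claim that $\|u(q)\|\le MW\theta^r$ for all $q\ge j_r$. For $r=0$ this follows by induction on $q$, since $\omega M+1=\theta M\le M$.

Assume the claim for $r$, and let $q\ge j_{r+1}$. Each component of $u(q)$ was last written in a step $\ge m_r$, hence from data of index $\ge j_r$. Its modulus is therefore at most $\omega MW\theta^r+W\theta^r=MW\theta^{r+1}$. This proves the claim, and (2) follows.

(ii) For large $r$ we have $j_{r+1}-j_r\le s+t+1$. So the clock of (i) satisfies $c(j)-c(q)\ge(j-q)/(s+t+1)-C$ for all $q\le j$ and some $C$. Apply (i) with $\theta^{s+t+1}$ in place of $\theta$.

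(iii) Put $u(q)=u(0)$ for $q<0$. Variation of constants gives
$$\|u(j)\|\le M_0\rho^j\|u(0)\|+M_0\sum_{q<j}\rho^{j-1-q}\|w(q)\|.$$
Hence (2) holds with $M=M_0\big(1+\theta/(\theta-\rho)\big)$. □

Part (iii) covers every synchronous inner iteration with a fixed matrix of spectral radius less than 1. An example is $\frac35\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, which contracts in no weighted maximum norm.

## 2 Hölder regular roots, delay bounds and the error exponent

We first fix the smoothness of $F$ and a measure for the age of the data. Then we study the sequence that will govern the error.

**Definition 2.1** Let $0<p\le1$. A root $\xi$ of $F$ is *$p$-regular* if $F$ is continuously differentiable on a cube $D=\{x:\|x-\xi\|\le R\}$, the matrix $A:=F'(\xi)$ is nonsingular, and $\|F'(x)-A\|\le L\|x-\xi\|^p$ on $D$.

Integration along a segment gives
$$\|F(x)-A(x-\xi)\|\le L\|x-\xi\|^{1+p}\qquad\forall\,x\in D.\tag{3}$$

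**Definition 2.2** *Delay bounds* are nondecreasing maps $\sigma,\tau:\mathbb N_0\to\mathbb N_0$ with $\tau(r)\le\sigma(r)\le\max\{r-1,0\}$. For $a\in(0,\infty]$ and $b>0$, their *error exponent* $E=E_{a,b}$ is given by
$$E(0)=b,\qquad E(r)=\min\big\{E(r-1)+a,\ E(\sigma(r))+p\,E(\tau(r))\big\},\quad r\ge1.\tag{4}$$

The second entry in (4) is the addition of exponents familiar from the theory of R-orders [13, Ch. 9]. The first is the limit imposed by the inner iteration.

**Lemma 2.3**

(i) $0\le E(r+1)-E(r)\le a$.

(ii) *$E_{a,b}$ is nondecreasing in $a$ and $b$, and $E_{\kappa a,\kappa b}=\kappa E_{a,b}$ for $\kappa>0$.*

(iii) *If $\sigma(r)\to\infty$, then $E(r)\to\infty$.*

**Proof:** Put $G(r)=E(\sigma(r))+pE(\tau(r))$, so that $G(r)\ge E(r)$ for all $r\ge0$. If $E$ is nondecreasing on $\{0,\dots,r\}$, then $G(r+1)\ge G(r)\ge E(r)$, and hence $E(r+1)\ge E(r)$. The upper bound in (i) is contained in (4), and (ii) follows by induction. In (iii), a finite limit $E^*$ would satisfy $E^*\ge E^*+\min\{a,pb\}$. □

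By (ii), the order of growth of $E$ is the same for all finite $a$ and $b$. Linear growth is decided by comparing the age $r-\sigma(r)$ of the function values with $p\,\tau(r)$. For unbounded $\tau$ put
$$T_0=1,\qquad T_{k+1}=\min\{r:\tau(r)\ge T_k\}.\tag{5}$$
This sequence is strictly increasing, and $\tau(r)\ge T_k$ holds exactly when $r\ge T_{k+1}$.

**Lemma 2.4** *Let $\tau$ be unbounded, let $\psi:\mathbb N\to[0,\infty)$ be nonincreasing, and let $\gamma>0$.*

(i) *If $r-\sigma(r)\le p(1+\psi(r))(\tau(r)+\gamma)$ for all $r\ge1$, and $\sum_k\psi(T_k)<\infty$, then*
$$E(r)\ge\frac{\min\{a,b/\gamma\}}{\prod_{k\ge0}(1+\psi(T_k))}\,(r+\gamma)\qquad\forall\,r\ge0.$$

(ii) *If $r-\sigma(r)\ge p(1+\psi(r))(\tau(r)-\gamma)$ for all $r\ge1$, and $\sum_k\psi(T_k)=\infty$, then $E(r)/r\to0$. This holds also for $a=\infty$.*

**Proof:** We write $\sigma,\tau$ for $\sigma(r),\tau(r)$.

(i) Put $\kappa_{-1}=\min\{a,b/\gamma\}$ and $\kappa_k=\kappa_{k-1}/(1+\psi(T_k))$. We show that $E(r)\ge\kappa_k(r+\gamma)$ for $r<T_{k+1}$, by induction on $k$ and, for fixed $k$, on $r$. For $k=-1$ only $r=0$ occurs, and the claim holds.

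For $k\ge0$ it suffices to treat $T_k\le r<T_{k+1}$. Then $\tau<T_k$ and $\psi(r)\le\psi(T_k)$, so
$$E(\sigma)+pE(\tau)\ge\kappa_k\big(\sigma+\gamma+p(1+\psi(T_k))(\tau+\gamma)\big)\ge\kappa_k(r+\gamma).$$
Since $a\ge\kappa_k$, we also have $E(r-1)+a\ge\kappa_k(r+\gamma)$.

(ii) Write $\bar q=q-\gamma$ for any index $q$, and consider only $k$ with $T_k>\gamma$. For $r\ge T_{k+1}$ we have
$$T_k\le\tau\le\sigma<r,\qquad \bar\sigma+p(1+\psi(r))\,\bar\tau\le\bar r.\tag{6}$$
Taking $r=T_{k+2}$ gives $\bar T_{k+2}\ge(1+p)\bar T_{k+1}$. Let $U_k$ be the maximum of $E(r)/\bar r$ over $T_k\le r<T_{k+1}$. From (4) and (6), induction on $r$ gives
$$E(r)\le U_k\,\bar r\qquad\forall\,r\ge T_k.\tag{7}$$

Put $\chi=\psi(T_{k+3})$. We claim that
$$E(r)\le U_k\,\frac{\bar r+\chi\bar T_{k+1}}{1+\chi}\qquad\text{for }T_k\le r<T_{k+3}.\tag{8}$$
For $r<T_{k+1}$ this follows from (7). For the remaining $r$, (6) and (7) give $pE(\tau)\le U_k(\bar r-\bar\sigma)/(1+\chi)$. Adding (8) for the smaller index $\sigma$ proves (8) for $r$.

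For $T_{k+2}\le r<T_{k+3}$ we have $\bar T_{k+1}\le\bar r/(1+p)$. Thus (8) yields
$$U_{k+2}\le\Big(1-\frac p{1+p}\cdot\frac{\psi(T_{k+3})}{1+\psi(T_{k+3})}\Big)U_k .$$
The numbers $\psi(T_k)$ are nonincreasing, so their sum over every second index also diverges. Hence $\inf_kU_k=0$, and (7) completes the proof. □

**Example 1:** Let $p=1$, $\kappa>0$ and $\sigma(r)=\tau(r)=\lfloor r/2-r(\log r)^{-\kappa}\rfloor$ for large $r$. Both delay inequalities of Lemma 2.4 hold with a function $\psi(r)\sim4(\log r)^{-\kappa}$, and $T_{k+1}/T_k\to2$. So $E$ grows linearly if and only if $\kappa>1$. With $f(r)=r/2-\sigma(r)$, this is the condition $\sum f(r)/r^2<\infty$ of de Bruijn and Erdős [4] for nearly subadditive sequences, whose sharpness in that setting is due to Füredi and Ruzsa [11].

**Example 2:** The Jacobian may be much older than the function values. Let $p=1$, $\kappa>0$ and, for large $r$,
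$$\tau(r)=\lfloor\sqrt r\rfloor,\qquad r-\sigma(r)=\big\lceil\sqrt r\,\big(1+(\log\log r)^{-\kappa}\big)\big\rceil .$$
Now $T_{k+1}=T_k^2$ for large $k$. Again $E$ grows linearly if and only if $\kappa>1$.

**Example 3:** Let $\sigma(r)=\lfloor\alpha r\rfloor$ and $\tau(r)=\lfloor\beta r\rfloor$ with $0<\beta\le\alpha<1$. If $\alpha+p\beta\ge1$, then $E$ grows linearly by Lemma 2.4(i) with $\psi=0$. Otherwise
$$E(r)\asymp r^\mu,\qquad\text{where }\alpha^\mu+p\beta^\mu=1,\quad 0<\mu<1.\tag{9}$$
For the upper bound, choose $C$ with $E(r)\le Cr^\mu$ for $1\le r<1/\beta$. By (4) this inequality extends inductively to all $r\ge1$. For the lower bound put $\gamma=1/(1-\alpha)$. Then $\sigma(r)+\gamma\ge\alpha(r+\gamma)$ and $\tau(r)+\gamma\ge\beta(r+\gamma)$, and induction gives $E(r)\ge\min\{a,b\gamma^{-\mu}\}(r+\gamma)^\mu$.

## 3 Main results

A sequential Newton-iterative method applies a splitting iteration $x\mapsto x-B^{-1}\ell(x)$ to a linearization $\ell$ of $F$. In the asynchronous method, every ingredient of this step may be built from old data.

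A *reading* in step $j$ is a vector $(x_1(q_1),\dots,x_n(q_n))^T$ with all $q_i\le j$. We call the $q_i$ its *stamps*. The following is Pott's algorithm, except that every component of $F$ may have its own argument.

**Algorithm: Asynchronous Newton-iterative method**

In step $j$ take readings $y_j^1,\dots,y_j^n$ (the *function points*) and a finite nonempty set $Z_j$ of readings (the *Jacobian points*). Take an approximate Jacobian $A_j$, based on $Z_j$, and the inverse $P_j$ of a splitting matrix. Put
$$\ell_j(x)_\nu:=F_\nu(y_j^\nu)+\big(A_j(x-y_j^\nu)\big)_\nu,\qquad\nu=1,\dots,n,$$
$$x_i(j+1):=\begin{cases}\big(x_j^s-P_j\,\ell_j(x_j^s)\big)_i, & i\in J_j,\\ x_i(j), & i\notin J_j.\end{cases}\tag{10}$$

We write $u(j)=x(j)-\xi$ and make three assumptions.

**(A1)** The root $\xi$ is $p$-regular. There is a bounded sequence of matrices $P_j^*$ such that (1), with $H_j=I-P_j^*A$, is $\theta$-stable for a clock $c$. We fix $\Gamma\ge1+\|A\|+\sup_j\|P_j^*\|$ and put
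$$\delta:=\frac{\theta^d}{2M\Gamma},\qquad\lambda:=\min\Big\{R,\Big(\frac{\delta}{2L+1}\Big)^{1/p}\Big\},\qquad r_j:=c(j+1).$$

**(A2)** There are numbers $\eta_j\ge0$ such that, as long as $x(0),\dots,x(j)\in D$,
$$\|P_j-P_j^*\|\le\delta,\qquad\|A_j-A\|\le L\max_{z\in Z_j}\|z-\xi\|^p+\eta_j .$$

**(A3)** There are delay bounds $\sigma,\tau$ such that, in step $j$, all stamps $q$ of function points satisfy $c(q)\ge\sigma(r_j)$, and all stamps $q$ of Jacobian points satisfy $c(q)\ge\tau(r_j)$.

The stamps themselves need not be monotone. If the Jacobian points are fresher than the function points, (A3) holds with $\tau=\sigma$.

**Theorem 3.1** *Assume (A1)–(A3). Let $a=\log(1/\theta)$, $b>0$ and $E=E_{a,b}$. Suppose that*
$$\|u(0)\|\le\delta\lambda e^{-b},\qquad\eta_j\le\lambda^pe^{-pE(\tau(r_j))}\quad\forall\,j.$$

(i) *The iteration (10) is well defined, and*
$$\|x(j)-\xi\|\le\lambda\,e^{-E(c(j))}\qquad\forall\,j\ge0.\tag{11}$$
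*In particular, it converges if $\sigma(r)\to\infty$.*

(ii) *If $r-\sigma(r)\le p(\tau(r)+\gamma)$ for all $r$, and $b\ge a\gamma$, then $\|x(j)-\xi\|\le\lambda e^{-b}\theta^{c(j)}$.*

(iii) *Suppose that the inner iteration is $\vartheta$-stable for $c$ and all $\vartheta\in(\theta_0,1)$, and that $P_j-P_j^*\to0$. Suppose also that either*

- (a) *$r-\sigma(r)$ is bounded and $A_j\to A$, or*
- (b) *all $\eta_j$ vanish, $\tau(r)\to\infty$, and $\limsup\,(r-\sigma(r))/(p\,\tau(r))<1$.*

*Then $\limsup\|x(j)-\xi\|^{1/c(j)}\le\theta_0$.*

**Proof:** Since $\ell_j(x)=\ell_j(\xi)+A_j(x-\xi)$, the error solves (1) with the input
$$w(j)=(P_j^*A-P_jA_j)\,u_j^s-P_j\,\ell_j(\xi).\tag{12}$$
Put $Y_j=\max_\nu\|y_j^\nu-\xi\|$ and $\mu_j=LY_j^p+\|A_j-A\|$. Applying (3) row by row gives
$$\|\ell_j(\xi)\|\le\mu_jY_j,\tag{13}$$
provided that the function points lie in $D$.

(i) The bound (11) holds for $j=0$. Assume it for all $j\le N$. These iterates lie in the cube $D$, and so do all readings formed from them. Hence $x(N+1)$ is defined.

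Let $j\le N$ and $r=r_j$. By (A2), (A3) and the monotonicity of $E$,
$$Y_j\le\lambda e^{-E(\sigma(r))},\qquad\mu_j\le(2L+1)\lambda^pe^{-pE(\tau(r))}\le\delta e^{-pE(\tau(r))}.$$
So (4) and (13) give $\|\ell_j(\xi)\|\le\delta\lambda e^{-E(r)}$. By Lemma 2.3(i) and the definition of a clock, $\|u_j^s\|\le\lambda\theta^{-d}e^{-E(r)}$. Moreover $\|P_j\|\le\|P_j^*\|+1\le\Gamma$, and
$$\|P_j^*A-P_jA_j\|\le\|P_j^*-P_j\|\,\|A\|+\|P_j\|\,\|A-A_j\|\le\delta\Gamma .$$
Inserting these bounds in (12), we obtain
$$\|w(j)\|\le2\delta\Gamma\theta^{-d}\lambda e^{-E(r_j)}=\frac\lambda M\,e^{-E(r_j)}.$$
We also have $\|u(0)\|\le\frac\lambda Me^{-E(0)}$. By Lemma 2.3(i), $\theta^{r'-r}e^{-E(r)}\le e^{-E(r')}$ whenever $r'\ge r$. Therefore (2) gives (11) for $j=N+1$. Convergence follows from Lemma 2.3(iii).

(ii) Here $b+a\sigma(r)+p(b+a\tau(r))\ge b+ar$. So $E(r)=b+ar$ by induction.

(iii) In both cases $u(j)\to0$, $\mu_j\to0$ and $P_j^*A-P_jA_j\to0$. Let $\vartheta\in(\theta_0,1)$ satisfy
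$$\mu_j\,\vartheta^{\sigma(r_j)-r_j}\to0.\tag{14}$$
Put $S_j=\max_{q\le j}\vartheta^{-c(q)}\|u(q)\|$. By (12) and (13),
$$\vartheta^{-r_j}\|w(j)\|\le\Big(\vartheta^{-d}\|P_j^*A-P_jA_j\|+\Gamma\mu_j\vartheta^{\sigma(r_j)-r_j}\Big)S_j ,$$
and the factor in front of $S_j$ tends to zero. So $\vartheta$-stability gives $\vartheta^{-c(j+1)}\|u(j+1)\|\le\max\{C,S_j/2\}$ with a constant $C$. Hence $S_j$ is bounded, that is, $\|u(j)\|=O(\vartheta^{c(j)})$.

In case (a), every $\vartheta\in(\theta_0,1)$ satisfies (14), and we are done.

In case (b), choose $\kappa<1$ larger than the upper limit in the hypothesis. Part (i) and Lemma 2.4(i), with $\psi=0$, give $\|u(j)\|=O(\vartheta_1^{c(j)})$ for some $\vartheta_1<1$. Any such bound implies $\mu_j=O(\vartheta_1^{p\tau(r_j)})$. Then (14) holds for every $\vartheta\in(\theta_0,1)$ with $\vartheta\ge\vartheta_1^{1/\kappa}$, and we may replace $\vartheta_1$ by $\vartheta$. Finitely many repetitions reach any prescribed $\vartheta>\theta_0$. □

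To recover Theorem 1.2, take $p=1$ and, in the notation of [14],
$$P_j=B^{k(j)}(h_x^1,h^1)^{-1},\quad P_j^*=B^{k(j)}(\xi,\dots,\xi,h^1)^{-1},\quad A_j=J(h_x^2,h^2),\quad\eta_j=C_0\|h_j^2\|.$$
Lemma 1.4 gives (A1). Since $\delta$ does not depend on $R$, Pott's Lipschitz conditions and the perturbation lemma [13, 2.3.2] give (A2) for small $R$ and $h^1$. The three statements then follow.

- Statement (i) is Theorem 3.1(i) with the epoch clock and $\tau=0$.
- Statement (ii) is Theorem 3.1(iii)(a) with $c(j)=j$ and $\tau=0$.
- For statement (iii), put the function point into $Z_j$ and enlarge $L$, so that $\eta_j=0$. Then apply Theorem 3.1(ii) with $\sigma=\tau=r/2-O(1)$.

We now show that (11) is sharp. For this we use the case of (10) with exact Jacobians, a fixed matrix $P$, a synchronous inner iteration and the oldest permitted data:
$$x(r)=x(r-1)-P\big(F(y)+F'(z)(x(r-1)-y)\big),\qquad y=x(\sigma(r)),\quad z=x(\tau(r)).\tag{15}$$
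Inequalities between vectors or matrices are meant entrywise.

**Theorem 3.2** *Let $F(x)=A(x-\xi)+\Phi(x-\xi)$, where $\Phi(u)_i=\varphi_i(u_i)$ and the $\varphi_i$ are continuously differentiable near $0$. Suppose that, for some $L_0>0$ and all small arguments,*
$$\varphi_i(0)=0,\qquad|\varphi_i'(t)|\le L|t|^p,\qquad\varphi_i'(t)-\varphi_i'(t')\ge L_0(t^p-t'^p)\quad(0\le t'\le t).$$
*Let $P$ be diagonal with positive diagonal entries. Suppose that $H=I-PA$ is nonnegative with positive diagonal, and that $Hv=\rho v$ with $v>0$, $\|v\|=1$ and $0<\rho<1$.*

*Then for every $\zeta\in(0,1)$ there is an $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and all delay bounds, the iteration (15) with $x(0)=\xi+\varepsilon v$ satisfies*
$$(1-\zeta)E(r)\le-\log\|x(r)-\xi\|\le(1+\zeta)E(r)\qquad\forall\,r\ge0,\tag{16}$$
*where $E=E_{a,b}$, $a=\log(1/\rho)$ and $b=\log(1/\varepsilon)$.*

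For example, the hypotheses hold with $p=1$ for the underrelaxed Jacobi splitting of $F'(\xi)$ and every system $A_0x+(e^{x_i})_i=f$ in which $A_0$ is an irreducible nonsingular M-matrix. This includes the usual discretization of $-\Delta u+e^u=f$.

**Proof:** We have $\|H^j\|\le\rho^j/\min_iv_i$. By Lemma 1.4(iii), the inner iteration is $\theta$-stable for $c(j)=j$ and $\theta=\rho^{1-\zeta}$. If $\varepsilon^\zeta\le\delta\lambda$, Theorem 3.1 applies with the parameters $(1-\zeta)a$ and $(1-\zeta)b$. Since $\lambda\le1$, Lemma 2.3(ii) gives the left inequality in (16).

For the right inequality we adapt the monotone Newton argument [13, §13.3] to delays. The diagonal of $H$ is positive, so for small $\varepsilon$
$$I-PF'(z)=H-P\Phi'(z-\xi)\ge\rho^\zeta H\ge0\qquad\text{for }\xi\le z\le x(0).\tag{17}$$
Let $\ell^r(x)=F(y)+F'(z)(x-y)$ be the linearization in (15). We prove by induction on $r\ge1$ that
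$$\xi\le x(r-1)\le\dots\le x(0),\qquad\ell^r(x(r-1))\ge0.\tag{18}$$
For $r=1$ this holds because $F(x(0))=\varepsilon(1-\rho)P^{-1}v+\Phi(\varepsilon v)\ge0$.

Assume (18). Then $x(r)\le x(r-1)$ and $\xi\le y\le z$. With $Y=y_i-\xi_i$ and $Z=z_i-\xi_i$ we have
$$-\ell^r(\xi)_i=\int_0^Y\big(\varphi_i'(Z)-\varphi_i'(t)\big)\,dt\ge\frac{pL_0}{1+p}\,Z^pY .$$
Put $\kappa=\frac{pL_0}{1+p}\min_iP_{ii}$. From $u(r)=(I-PF'(z))u(r-1)-P\ell^r(\xi)$ and (17) we get
$$u_i(r)\ge\rho^\zeta\big(Hu(r-1)\big)_i+\kappa\,u_i(\tau(r))^p\,u_i(\sigma(r))\ge0.\tag{19}$$
Furthermore,
$$P\ell^r(x(r))=(I-PF'(z))\,P\ell^r(x(r-1))\ge0 .$$
Let $y'=x(\sigma(r+1))$ and $z'=x(\tau(r+1))$. Then $x(r)\le y'\le y\le z$ and $\xi\le z'\le z$, and
$$\ell^{r+1}(x(r))-\ell^r(x(r))=\big[F(y')-F(y)-F'(z)(y'-y)\big]+\big(F'(z')-F'(z)\big)(x(r)-y').$$
Both terms are nonnegative, because the $\varphi_i'$ increase to the right of $0$. This proves (18) for $r+1$. Hence (19) holds for all $r\ge1$.

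Choose $\Lambda\ge1$ with $\kappa(\Lambda v_i)^p\ge1$ for all $i$, and let $\Lambda\varepsilon^\zeta\le1$. We claim that
$$u(r)\ge\Lambda e^{-(1+\zeta)E(r)}v .$$
This holds for $r=0$. If it holds for all indices below $r$, the two summands in (19) are at least
$$\Lambda e^{-(1+\zeta)(E(r-1)+a)}v_i\qquad\text{and}\qquad\Lambda e^{-(1+\zeta)(E(\sigma(r))+pE(\tau(r)))}v_i ,$$
respectively. By (4) the claim holds for $r$. This gives the right inequality in (16). □

A different method might make better use of the same data, for instance by secant updates or extrapolation. We show next that no such method has a better exponent uniformly in the dimension.

Put $g(s,t)=st$ if $p=1$, and $g(s,t)=s(s^2+t^2)^{p/2}$ if $p<1$. Then
$$g(0,t)=0,\qquad g'(0,0)=0,\qquad st^p\le g(s,t)\le2\max\{s,t\}^{1+p}\quad(s,t\ge0).\tag{20}$$
The derivative $g'$ is positively homogeneous of degree $p$ and smooth away from the origin. So it is Hölder continuous on $\mathbb R^2$ with exponent $p$. Let $L_p$ be its Hölder constant with respect to our norms.

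**Definition 3.3** For $0\le\rho<1$ and $\varepsilon>0$, let $\mathcal F(\rho,\varepsilon)$ be the class of systems $F(x)=x-Hx-Q(x)$, of any dimension $n$, which have a root $\xi$ with $\|\xi\|\le\varepsilon$ and satisfy
$$\|H\|\le\rho,\qquad Q'(0)=0,\qquad\|Q'(x)-Q'(y)\|\le L_p\|x-y\|^p\quad\forall\,x,y .$$
A *method with $K$ processors and delay bounds $\sigma,\tau$* is a deterministic rule that produces a list $X(r)$ of $K$ vectors at each time $r$. Here $K$ does not depend on $n$, and $X(0)$ depends on the system only through $n$. For $r\ge1$ the list $X(r)$ may depend in any way on

- the products $Hx$ for $x\in X(q)$, $q<r$,
- the values $F(x)$ for $x\in X(q)$, $q\le\sigma(r)$,
- the matrices $Q'(x)$ for $x\in X(q)$, $q\le\tau(r)$.

The iteration (15) with $P=I$ and $x(0)=0$ is such a method, with $K=1$. If $\rho=0$, a method knows the complete delayed Jacobians and may solve its linear systems exactly.

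**Theorem 3.4** *Let $\sigma,\tau$ be delay bounds and let $\rho+2\varepsilon^p\le1$. Put $E=E_{a,b}$ with $a=\log(1/\rho)\in(0,\infty]$ and $b=\log(1/\varepsilon)$.*

(i) *For every method with $K$ processors and these delay bounds, and for every $N$, there is a system in $\mathcal F(\rho,\varepsilon)$ of dimension $n=(N+1)(K(N+1)+1)$ whose unique root $\xi$ satisfies*
$$\|x-\xi\|\ge e^{-E(r)}\qquad\forall\,x\in X(r),\quad 0\le r\le N.$$
*If $p=1$, the system is quadratic.*

(ii) *Let $\rho>0$ and $\zeta\in(0,1)$. If $\varepsilon\le\varepsilon_0(\rho,p,\zeta)$, then for every system in $\mathcal F(\rho,\varepsilon)$ the iteration (15) with $P=I$ and $x(0)=0$ satisfies*
$$\|x(r)-\xi\|\le e^{-(1-\zeta)E(r)}\qquad\forall\,r\ge0.$$

**Proof:** (i) We use a resisting oracle in the sense of Nemirovsky and Yudin [12], with a chain of hidden directions as in [5]. Our chain links direction $m$ to the directions $m-1$, $\sigma(m)$ and $\tau(m)$.

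Divide the coordinates into blocks $0,\dots,N$, each of size $K(N+1)+1$. We shall choose linear functionals $f_m$ whose coefficient vectors are supported in block $m$ and have $1$-norm one. Let $v^m$ be the vector of the signs of these coefficients. The $v^m$ have disjoint supports and norm one. Moreover $f_m(v^m)=1$, and $f_m(v^l)=0$ for $l\ne m$. Define
$$Hx=\rho\sum_{m=1}^Nf_{m-1}(x)\,v^m,\qquad Q(x)=\varepsilon v^0+\sum_{m=1}^Ng\big(f_{\sigma(m)}(x),f_{\tau(m)}(x)\big)\,v^m.\tag{21}$$
Because the supports are disjoint, $H$ and $Q'$ satisfy the conditions of Definition 3.3.

Any root is a linear combination of the $v^m$. Applying the $f_m$ shows that there is exactly one root, namely $\xi=\sum_m\alpha_mv^m$ with
$$\alpha_0=\varepsilon,\qquad\alpha_m=\rho\,\alpha_{m-1}+g(\alpha_{\sigma(m)},\alpha_{\tau(m)}).$$
By (4), (20) and $\rho+2\varepsilon^p\le1$, induction gives
$$e^{-E(m)}\le\alpha_m\le\varepsilon.\tag{22}$$
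So the system lies in $\mathcal F(\rho,\varepsilon)$, however the $f_m$ are chosen.

We now construct $X(0),f_0,X(1),f_1,\dots$ in this order, such that
$$f_m(x)=0\qquad\text{for }x\in X(q),\ q\le m.\tag{23}$$
The list $X(0)$ is prescribed by the method. For $r\ge1$, truncate the sums in (21) to $m\le r-1$. The truncated system involves only $f_0,\dots,f_{r-1}$. Let $X(r)$ be the list that the rule produces from the data of this system at the points of the earlier lists. Once $X(r)$ is known, (23) imposes at most $K(N+1)$ homogeneous linear conditions on $f_r$. So a suitable $f_r$ exists.

It remains to check that the omitted terms, those with $m\ge r$, do not change the data available at time $r$. Let $x\in X(q)$.

- If $q<r$, then $f_{m-1}(x)=0$. So the $m$-th term of $Hx$ vanishes.
- If $q\le\sigma(r)$, then $q\le\sigma(m)$ and $f_{\sigma(m)}(x)=0$. By (20) the $m$-th term of $Q(x)$ vanishes as well, and $F(x)$ is unchanged.
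- If $q\le\tau(r)$, then $q\le\tau(m)\le\sigma(m)$, and both arguments of $g$ vanish. By (20) the $m$-th term of $Q'(x)$ vanishes.

By induction on $r$, the method applied to the full system (21) produces exactly the lists $X(r)$. For $x\in X(r)$, (22) and (23) give
$$\|x-\xi\|\ge|f_r(x-\xi)|=\alpha_r\ge e^{-E(r)}.$$

(ii) Put $\theta=\rho^{1-\zeta}$ and $\omega=(\rho+\theta)/2$. For small $\varepsilon$ we have $\|I-F'(\xi)\|\le\rho+L_p\varepsilon^p\le\omega$. By Lemma 1.4(i), assumptions (A1)–(A3) hold with
$$c(j)=j,\quad d=2,\quad M=\frac1{\theta-\omega},\quad\Gamma=4,\quad L=L_p,\quad R=1,\quad\eta_j=0 .$$
Thus $\delta$ and $\lambda$ depend only on $\rho$, $p$ and $\zeta$. If $\varepsilon^\zeta\le\delta\lambda$, the assertion follows from Theorem 3.1 with the parameters $(1-\zeta)a$ and $(1-\zeta)b$. □

Together, the three theorems give the criterion for linear convergence.

**Corollary 3.5** *Let $\sigma,\tau$ be delay bounds, and consider the condition*
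$$\inf_{r\ge1}E_{1,1}(r)/r>0.\tag{24}$$

(i) *If (24) holds, every iteration satisfying the hypotheses of Theorem 3.1 converges linearly for its clock. If (24) fails, then for every system of Theorem 3.2 and all small $\varepsilon$, the iteration considered there does not converge linearly.*

(ii) *Suppose that $\tau(r)\to\infty$ and*
$$r-\sigma(r)=p\,(1+\psi(r))\,\tau(r)+O(1)$$
*with a nonincreasing function $\psi\ge0$. Then (24) is equivalent to*
$$\sum_{k=0}^\infty\psi(T_k)<\infty,$$
*where the $T_k$ are given by (5). If the series diverges and $\rho+2\varepsilon^p\le1$, no method of Definition 3.3 has an error bound $C\vartheta^r$ with $\vartheta<1$ uniformly on $\mathcal F(\rho,\varepsilon)$. This includes the case $\rho=0$.*

**Proof:** By Lemma 2.3(ii), condition (24) is unchanged if $E_{1,1}$ is replaced by $E_{a,b}$ with finite $a,b>0$. So (i) follows from (11) and (16). In (ii), both delay inequalities of Lemma 2.4 hold for a large $\gamma$, which gives the equivalence. The last assertion follows from Lemma 2.4(ii) and Theorem 3.4(i). □

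In particular, suppose that function values date from time $\alpha r$ and Jacobians from time $\beta r$, where $0<\beta\le\alpha<1$. Local linear convergence is then guaranteed exactly when $\alpha+p\beta\ge1$. Pott's condition is the point $p=1$, $\alpha=\beta=\frac12$ of this region. Outside the region, the worst-case error is $\exp(-\Theta(r^\mu))$ with $\mu$ from (9).

**Remark:** The lower bounds use $\tau\le\sigma$, and we claim no optimality when Jacobians are fresher than function values. In Theorem 3.4 the dimension grows with the horizon $N$. In a fixed dimension, a method could build fresh approximate Jacobians from differences of function values.
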